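\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Rt}{R_{\mathrm{true}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Rates for Doubly Stochastic Kernel Machines\\ with Smooth and Non-smooth Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubly stochastic gradient descent trains a kernel machine by sampling both data points and random features. For smooth losses, Dai et al.\ proved that its mean squared error after $t$ steps is $O(1/(\nu^4t))$, where $\nu$ is the regularization parameter, and they left non-smooth losses open. What is the true cost of the second source of randomness? We show that for every convex Lipschitz loss, after $t$ data points and $m$ features, the error at any test point is $O(\nu^{-2}(1/t+D_m/m))$. Here $D_m$ is an effective dimension of the kernel. It is at most $\sqrt m$ in general, $O(1/\nu)$ for smooth losses, and polylogarithmic in $m$ for the Gaussian kernel. The bound also holds with high probability, without any factor $\ln t$, and it is tight up to a universal constant for every eigenvalue profile. In particular, the rate $1/t$ does not extend to the hinge loss: we give a fixed support vector machine on which the error is at least of order $1/(\sqrt t\ln^2t)$. Finally, up to logarithmic factors, no method that sees the kernel only through $m$ random features has a better worst-case error.
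\end{abstract}

\section{Introduction}

Random features are often regarded as a harmless addition to stochastic gradient descent. The gradient is already noisy, so a second unbiased approximation should only change a constant. Is this so? How large is that constant, and does it stay finite for a support vector machine, whose loss has a kink?

The doubly stochastic algorithm of Dai, Xie, He, Liang, Raj, Balcan and Song~\cite{Dai14} is the natural place to ask these questions. It minimizes a $\nu$-regularized risk over a reproducing kernel Hilbert space (RKHS), drawing a data point and new random features at every step. Suppose that the derivative of the loss is bounded by $M$ and is $L$-Lipschitz, and that the squared features are bounded by $\kappa$. With step size $1/(\nu t)$, the main theorem of~\cite{Dai14} bounds the error relative to the minimizer $f_*$ by
\begin{equation}\label{eq:old}
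\EE|f_{t+1}(x)-f_*(x)|^2=O\Big(\frac{M^2\kappa^2}{\nu^2}\cdot\frac{(1+\kappa L/\nu)^2}{t}\Big).
\end{equation}
The high-probability version has an additional factor $\ln(2t/\delta)\ln^2t$. The condition number $\kappa L/\nu$ is large in practice. For the hinge, quantile and $\epsilon$-insensitive losses it is infinite, and a guarantee for such losses is posed as an open problem in~\cite{Dai14}.

One line of later work specializes to the square loss. Lin and Rosasco~\cite{LR18}, whose work is the closest to ours, derive expected excess risk bounds for the same algorithm that improve with the effective dimension of the kernel. Their proof relies on the linearity of the iteration. Livni, Carmon and Globerson~\cite{LCG17} obtain the optimal excess risk for the square loss with another algorithm, which stores the data and draws about $t^2$ features. For the hinge loss, Wu, Hu and Gu~\cite{WHG21} state an $O(1/t)$ rate for an adversarially trained variant. However, their update is written for the branch on which the hinge is positive, so the kink does not enter it.

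A second line of work fixes the features in advance and asks how many are needed for a small excess risk~\cite{RR09,Bach17,RR17,CRR18,SGT18,LTOS19,WF24,Wang26}. Several of these papers allow Lipschitz losses. They analyze different estimators, however, and do not give the pointwise distance of the doubly stochastic iterates to $f_*$. Pointwise distances appear in the perturbation analysis of Cortes, Mohri and Talwalkar~\cite{CMT10}, who bound the change in a support vector machine by the fourth root of the change in its kernel matrix. Lower bounds for a different resource, the number of kernel evaluations, are given in~\cite{CMS15}.

To our knowledge, then, \eqref{eq:old} has remained the best guarantee for general smooth losses, and the rate for non-smooth losses has been unknown. We determine the rate in both cases. Our analysis rests on two observations.
\begin{itemize}
\item[(i)] A random feature may lie outside the RKHS, but its projection on the leading eigenfunctions of the kernel lies inside. That part can be treated as ordinary gradient noise.
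\item[(ii)] The remaining part only moves the point at which the subgradient is evaluated. Monotonicity of the subgradient controls the effect of this move, even when the subgradient is discontinuous.
\end{itemize}
Balancing the two parts gives the following results, with no change to the algorithm.

\medskip\noindent{\bf All convex Lipschitz losses.} With one feature per step, the factor $(1+\kappa L/\nu)^2$ in \eqref{eq:old} becomes $1+D_t$, where $D_t\le\min\{\kappa L/\nu,\sqrt t\}$ and $L=\infty$ is allowed. For the Gaussian kernel on a bounded subset of $\RR^d$, the error is $O(\ln^d t/t)$ for every such loss.

\medskip\noindent{\bf High probability at additive cost.} Confidence $1-\delta$ costs only an additive term of order $\ln(1/\delta)/t$.

\medskip\noindent{\bf Matching lower bounds.} The bound is attained up to a universal constant for every eigenvalue profile and all values of $M,\kappa,\nu,L$. One fixed hinge-loss problem rules out every rate $t^{-1/2-\varepsilon}$ with $\varepsilon>0$.

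\medskip\noindent{\bf Optimality among random feature methods.} Up to a squared logarithm, the worst-case rate cannot be improved by any estimator that accesses the kernel through the same number of random features.

\medskip
Sections~\ref{sec:kernel} and~\ref{sec:alg} define the effective dimension and recall the algorithm. Section~\ref{sec:theory} states the guarantees, and Section~\ref{sec:tradeoff} converts them into costs. Complete proofs are in the appendix.

\section{Kernels, Random Features and Effective Dimension}\label{sec:kernel}

We consider kernels on a set $\Xcal$ of the form
\[
k(x,x')=\EE_{\omega\sim\PP(\omega)}[\phi_\omega(x)\phi_\omega(x')],\qquad \phi_\omega(x)^2\le\kappa .
\]
Random Fourier features~\cite{RR08} are an example, with $\kappa=2$. Let $\Hcal$ be the RKHS of $k$ and write $k_x=k(x,\cdot)$, so that $|h(x)|\le\sqrt\kappa\|h\|_\Hcal$ for $h\in\Hcal$. The data $(x,y)\in\Xcal\times\RR$ follow a distribution $\PP(x,y)$, and $\|\cdot\|_2$ is the norm of $L_2(\PP(x))$.

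The integral operator $Kf=\EE_x[f(x)k_x]$ on $L_2(\PP(x))$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$ with $\sum_j\lambda_j\le\kappa$. We exclude the trivial case $\lambda_1=0$. The \emph{effective dimension} at scale $\mu>0$ is
\[
N(\mu)=\sum_j\min\{1,\lambda_j/\mu\}\le\kappa/\mu .
\]
It is within a factor of two of the usual quantity $\operatorname{tr}K(K+\mu)^{-1}$. Given $\nu>0$, a smoothness constant $L\in(0,\infty]$ and a number of features $m$, define
\begin{equation}\label{eq:D}
D_m=\max_{\mu>0,\ \mu\ge\nu/L}\ \min\{N(\mu),\,m\mu/\kappa\}\ \le\ \min\{\kappa L/\nu,\ \sqrt m\}.
\end{equation}
Let $\mu_m$ be the larger of $\nu/L$ and the unique solution of $N(\mu)=m\mu/\kappa$. Since $N$ is continuous and non-increasing,
\begin{equation}\label{eq:mu}
D_m=N(\mu_m),\qquad \mu_m=\max\{\nu/L,\ \kappa D_m/m\}.
\end{equation}
For $L=\infty$, $\mu_m$ is the critical radius familiar from kernel regression~\cite{BBM05}, with the number of features in place of the sample size.

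Two examples will be useful. If $\lambda_j=O(\kappa j^{-p})$ with $p>1$, then $N(\mu)=O((\kappa/\mu)^{1/p})$, so
\[
D_m=O\big(\min\{(\kappa L/\nu)^{1/p},\ m^{1/(p+1)}\}\big).
\]
For the Gaussian kernel on a bounded subset of $\RR^d$, $\lambda_j\le C'\exp(-c'j^{1/d})$ for every data distribution, with constants depending on the kernel and the domain~\cite{Belkin18}. Hence $D_m\le\max\{1,N(\kappa/m)\}=O(\ln^dm)$.

\section{Doubly Stochastic Kernel Machines}\label{sec:alg}

Let $l(u,y)$ be a loss that is convex in $u$, and let $l'(u,y)$ be a measurable choice of subgradient. The target $f_*$ is the minimizer over $\Hcal$ of
\[
R(f)=\Rt(f)+\frac\nu2\|f\|_\Hcal^2,\qquad \Rt(f)=\EE_{(x,y)}[l(f(x),y)].
\]
The algorithm of~\cite{Dai14} starts from $f_1=0$. At step $t$ it draws a data point $(x_t,y_t)$ and a block of $b\ge1$ features $\omega_{t1},\dots,\omega_{tb}$, all independently, and sets
\begin{equation}\label{eq:alg}
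f_{t+1}=(1-\gamma_t\nu)f_t-\frac{\gamma_tg_t}{b}\sum_{j=1}^b\phi_{\omega_{tj}}(x_t)\,\phi_{\omega_{tj}},
\qquad g_t=l'(f_t(x_t),y_t).
\end{equation}
We write $m=bt$ for the number of features drawn in $t$ steps. The features can be regenerated from their seeds, so the algorithm stores only $m$ coefficients. The theorems of~\cite{Dai14} concern $b=1$, while its experiments use larger blocks.

\section{Theoretical Guarantees}\label{sec:theory}

We first bound the error of \eqref{eq:alg} in expectation and with high probability, and then show that the bounds are sharp. The letters $c$ and $C$ denote positive universal constants, which may change from line to line. We work under the following assumptions.
\begin{enumerate}[noitemsep,label=\Alph*.]
\item The loss is measurable and nonnegative, it is convex and $M$-Lipschitz in $u$, and $\EE\, l(0,y)<\infty$.
\item The conditional loss $\bar l_x(u)=\EE[l(u,y)\mid x]$ has an $L$-Lipschitz derivative for almost every $x$. The value $L=\infty$ is allowed and imposes no condition.
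\item The map $(\omega,x)\mapsto\phi_\omega(x)$ is measurable, $\phi_\omega(x)^2\le\kappa$, and $\Hcal$ is separable.
\item The step sizes are $\gamma_t=\theta/t$ with $\theta\nu\in(1,2)\cup\{1,2,3,\dots\}$, and $t\ge\lfloor\theta\nu\rfloor$.
\end{enumerate}
The step sizes are those of~\cite{Dai14}. Assumption B holds whenever $l'$ is $L$-Lipschitz. It also holds with finite $L$ for the quantile and $\epsilon$-insensitive losses when $y$ has a uniformly bounded conditional density.

\begin{theorem}[Convergence in expectation]\label{thm:exp}
For every $x\in\Xcal$,
\[
\EE|f_{t+1}(x)-f_*(x)|^2\le10\,\theta^2M^2\kappa^2\Big(\frac1t+\frac{D_m}{m}\Big).
\]
\end{theorem}

\begin{theorem}[Convergence with high probability]\label{thm:prob}
For every $x\in\Xcal$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
|f_{t+1}(x)-f_*(x)|^2\le C\,\theta^2M^2\kappa^2\Big(\frac{\ln(8/\delta)}t+\frac{D_m}{m}\Big).
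\]
The same statement holds for $\|f_{t+1}-f_*\|_2^2$.
\end{theorem}

\begin{proof}[Proof sketch]
As in~\cite{Dai14}, we write $f_t=h_t+e_t$ with $h_t\in\Hcal$. There, $e_t$ collects all of the feature noise. We instead move into $h_t$ the noise along eigenfunctions with $\lambda_j>\mu$. Each such direction adds $M^2\kappa/b$ to the variance of the gradient, while $\|e_t\|_2^2$ now scales with $\sum_{\lambda_j\le\mu}\lambda_j$. Evaluating the subgradient at $f_t$ instead of $h_t$ weakens the drift towards $f_*$ by at most $\min\{L\|e_t\|_2^2/4,\,2M\|e_t\|_2\}$. At $\mu=\mu_m$ both effects are of order $D_m/m$. See Appendix~\ref{app:upper}.
\end{proof}

\begin{theorem}[Generalization bound]\label{thm:risk}
With probability at least $1-\delta$,
\[
\Rt(f_{t+1})-\Rt(f_*)\le C\,\theta M^2\kappa\sqrt{\frac{\ln(8/\delta)}t+\frac{D_m}m}.
\]
Moreover, if $t\ge2\theta\nu$, the average $\hat f_t=\frac1t\sum_{i=t+1}^{2t}f_i$ satisfies, still with $m=bt$,
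\[
\EE\,\Rt(\hat f_t)\le\min_{f\in\Hcal}\Big\{\Rt(f)+\frac\nu2\|f\|_\Hcal^2\Big\}+19\,\theta M^2\kappa\Big(\frac1t+\frac{D_m}m\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:risk}. To state the lower bounds, fix $M,\kappa,\nu,L$ and a nonzero sequence $\bar\lambda_1\ge\bar\lambda_2\ge\dots\ge0$ with sum at most $\kappa$. Let $\bar D_m$ be the quantity \eqref{eq:D} computed from $\bar\lambda$. Let $\Pcal(\bar\lambda)$ be the class of problems (loss, data distribution and features) that satisfy A--C and have $\lambda_{j+2}\le\bar\lambda_j$ for all $j$. Every problem in this class has $D_m\le\bar D_m+2$, so the next result matches Theorem~\ref{thm:exp}. A lower bound on $\EE\|\cdot\|_2^2$ implies the same bound at some point $x$.

\begin{theorem}[Tightness for every spectrum]\label{thm:tight}
Let $\theta=1/\nu$, $b\ge1$ and $t\ge2$. There is a problem in $\Pcal(\bar\lambda)$ on which
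\[
\EE\|f_{t+1}-f_*\|_2^2\ge c\,\frac{M^2\kappa^2}{\nu^2}\Big(\frac1t+\frac{\bar D_m}{m}\Big).
\]
\end{theorem}

That problem depends on $t$. The next one does not.

\begin{theorem}[A slow support vector machine]\label{thm:hinge}
Let $l(u,y)=\max\{0,1-uy\}$ with $l'(u,y)=-y\mathbf 1\{uy<1\}$, and let $\nu=1/2$, $\theta=1/\nu$ and $b=1$. There are a data distribution, features with $\kappa=4$, and a point $x$ of positive probability such that, for all sufficiently large $t$,
\[
\EE|f_{t+1}(x)-f_*(x)|^2\ge\frac{c}{\sqrt t\,\ln^2t}.
\]
\end{theorem}

Call $\hat f$ a \emph{$(t,m)$-estimator} if it is computed from the loss, the constants $M,\kappa,\nu,L$, a sample of $t$ data points, and $m$ independent features $\phi_{\omega_1},\dots,\phi_{\omega_m}$, each observed on all of $\Xcal$. Its time and memory are unrestricted.

\begin{theorem}[Minimax lower bound]\label{thm:minimax}
Let $m\ge t\ge1$, and let $J\ge1$ be an integer with $\bar\lambda_J\ge\max\{\nu/L,\kappa J/m\}$. For every $(t,m)$-estimator there is a problem in $\Pcal(\bar\lambda)$ on which
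\[
\EE\|\hat f-f_*\|_2^2\ge c\,\frac{M^2\kappa^2}{\nu^2}\Big(\frac1t+\frac{J}{m\ln^2(eJ)}\Big).
\]
\end{theorem}

\begin{proof}[Proof sketch]
We place about $D_m$ nearly orthogonal points exactly where the loss starts to increase. Feature noise of relative size $m^{-1/2}$ pushes them across this threshold, and the algorithm pushes back, always in the same direction. A test point with correlation $D_m^{-1/2}$ to each of them accumulates a bias of order $\sqrt{D_m/m}$. For a general estimator, we displace the points by unknown amounts of size $m^{-1/2}$. Estimating $f_*$ at the test point then amounts to estimating an $\ell_1$ norm, and the moment matching method of~\cite{LNS99,CL11} applies. See Appendix~\ref{app:lower}.
\end{proof}

\noindent{\bf Remarks.} Suppose that $\kappa L\ge\nu$, and take the spectrum with $J=\lfloor\min\{\kappa L/\nu,\sqrt m\}\rfloor$ eigenvalues equal to $\kappa/J$. Then $\bar D_m=J$. So, without spectral assumptions, the worst-case error of the algorithm with $\theta=1/\nu$ and $b=1$ is
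\[
\Theta\Big(\frac{M^2\kappa^2}{\nu^2}\min\Big\{\frac{\kappa L}{\nu t},\ \frac1{\sqrt t}\Big\}\Big).
\]
The correct power of $1/\nu$ for smooth losses is therefore three, and the correct power of $1/t$ for non-smooth losses is one half. By Theorem~\ref{thm:minimax}, other step sizes, averaging or refitting can gain at most a factor of order $\ln^2m$. The same is true for $\bar\lambda_j\propto j^{-p}$, where the largest admissible $J$ is of order $\bar D_m$.

For the excess risk over a fixed ball of $\Hcal$, take $b=1$ and $\theta=1/\nu$, and optimize $\nu$ in the second part of Theorem~\ref{thm:risk}. This gives $O(t^{-1/4})$ for all Lipschitz losses, $O(t^{-1/3})$ for smooth ones, and $O(t^{-1/2}\ln^{d/2}t)$ for the Gaussian kernel. The bound of~\cite{Dai14} gives $t^{-1/6}$ up to logarithms for smooth losses. Without spectral assumptions, \cite{LR18} gives $O(t^{-1/3}\ln t)$ for the last iterate with the square loss.

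\section{Computation, Memory and Statistics Trade-off}\label{sec:tradeoff}

Fix a target mean squared error $\varepsilon M^2\kappa^2/\nu^2$, take $\theta=1/\nu$, and suppose that one feature costs $O(d)$ to evaluate. Training then takes time $O(dtm)$ and memory $O(m)$. By Theorem~\ref{thm:exp}, $O(1/\varepsilon)$ data points always suffice, provided that the block size makes $D_m/m=O(\varepsilon)$. Table~\ref{tab:cost} lists the resulting costs. Poor conditioning and lack of smoothness call for more features, but they do not call for more data.

\begin{table}[h]
\centering
\caption{Sufficient resources, up to constants. We write $\Lambda=1+\kappa L/\nu$.}\label{tab:cost}
\medskip
\begin{tabular}{l|l|ccc}
\hline
Bound & Setting & Data $t$ & Memory $m$ & Training time\\
\hline
\cite{Dai14} & smooth loss & $\Lambda^2/\varepsilon$ & $\Lambda^2/\varepsilon$ & $d\Lambda^4/\varepsilon^2$\\
\hline
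Theorem~\ref{thm:exp} & smooth loss & $1/\varepsilon$ & $\Lambda/\varepsilon$ & $d\Lambda/\varepsilon^2$\\
 & smooth loss, decay $j^{-p}$ & $1/\varepsilon$ & $\Lambda^{1/p}/\varepsilon$ & $d\Lambda^{1/p}/\varepsilon^2$\\
 & Lipschitz loss & $1/\varepsilon$ & $1/\varepsilon^2$ & $d/\varepsilon^3$\\
 & Lipschitz loss, decay $j^{-p}$ & $1/\varepsilon$ & $1/\varepsilon^{1+1/p}$ & $d/\varepsilon^{2+1/p}$\\
 & Lipschitz loss, Gaussian kernel & $1/\varepsilon$ & $\ln^d(1/\varepsilon)/\varepsilon$ & $d\ln^d(1/\varepsilon)/\varepsilon^2$\\
\hline
\end{tabular}
\end{table}

\section{Discussion}

Sampling the features adds the term $D_m/m$ to the usual $1/t$ error of stochastic gradient descent, and this term cannot be removed. This answers the question of~\cite{Dai14} about non-smooth losses. The algorithm converges for all of them, at nearly the rate $1/t$ when the spectrum decays quickly, and at the rate $1/\sqrt t$ in the worst case.

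The lower bounds have some limits. They use features built for the purpose, so a particular family such as Fourier features may behave better than its spectrum suggests. Theorem~\ref{thm:minimax} does not cover methods that evaluate the kernel exactly or adapt the sampling distribution, as in~\cite{Bach17}. We also do not know whether its logarithmic factor is necessary.

\clearpage
\begin{center}{\Large Appendix}\end{center}
\appendix

\section{Convergence Rate}\label{app:upper}

We use the general representer theorem~\cite[Chapter~5]{SC08}. Under A and C, the minimizer $f_*$ exists and is unique, and there is a measurable $g_*(x,y)\in\partial l(f_*(x),y)$ such that
\begin{equation}\label{eq:opt}
\nu f_*=-\EE[g_*(x,y)k_x].
\end{equation}
In particular $\nu\|f_*\|_\Hcal\le M\sqrt\kappa$. By convexity, \eqref{eq:opt} is also sufficient for optimality.

Put $q=\theta\nu\ge1$ and $t_0=\lfloor q\rfloor$. Martingales refer to the filtration that reveals $(x_i,y_i),\omega_{i1},\dots,\omega_{ib}$ one at a time, for $i=1,2,\dots$. Define
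\[
\xi_i=g_ik_{x_i},\qquad
\eta_{ij}=g_i\big(\phi_{\omega_{ij}}(x_i)\phi_{\omega_{ij}}-k_{x_i}\big),\qquad
a_t^i=\gamma_i\prod_{n=i+1}^t(1-\gamma_n\nu).
\]
Then $f_{t+1}=-\sum_{i\le t}a_t^i(\xi_i+\frac1b\sum_j\eta_{ij})$. Let $\bar\xi_i$ be the conditional mean of $\xi_i$ given the first $i-1$ iterations. The first bound in the next lemma is from~\cite{Dai14}.

\begin{lemma}\label{lem:coef}
For $t\ge t_0$, we have $0\le a_t^i\le\theta/t$ and $\sum_i(a_t^i)^2\le\min\{\theta^2,2\theta/\nu\}/t$. Also $a_t^i=0$ for $i<t_0$.
\end{lemma}
\begin{proof}
If $i<t_0$, then $q=t_0$ and the factor with $n=t_0$ vanishes. For $n>t_0$ we have $0\le1-q/n\le(n-1)/n$, so $0\le a_t^i\le(\theta/i)(i/t)$ for $i\ge t_0$. The sum $s_t=\sum_ia_t^i$ satisfies $s_{t_0}=\theta/t_0\le2/\nu$ and $s_t=(1-q/t)s_{t-1}+(q/t)/\nu$. Hence $s_t\le\min\{\theta,2/\nu\}$, and $\sum_i(a_t^i)^2\le s_t\theta/t$.
\end{proof}

\subsection{Splitting the feature noise}

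Fix $\mu>0$. Let $J$ be the number of eigenvalues larger than $\mu$, and let $\tau=\sum_{n>J}\lambda_n$, so that $N(\mu)=J+\tau/\mu$. Let $\psi_1,\dots,\psi_J$ be $L_2$-orthonormal eigenfunctions for $\lambda_1,\dots,\lambda_J$, defined at every point by $\psi_n=\lambda_n^{-1}\EE_x[\psi_n(x)k_x]\in\Hcal$. The functions $\sqrt{\lambda_n}\psi_n$ are orthonormal in $\Hcal$. Set
\[
\Pi f=\sum_{n\le J}\ip{f}{\psi_n}_2\,\psi_n\in\Hcal,\qquad
u_{ij}=\Pi\eta_{ij},\qquad v_{ij}=\eta_{ij}-u_{ij},\qquad u_i=\frac1b\sum_ju_{ij}.
\]

\begin{lemma}\label{lem:split}
Conditionally on everything drawn before $\omega_{ij}$, the functions $u=u_{ij}$ and $v=v_{ij}$ have mean zero. For all $h\in\Hcal$, $f\in L_2$ and $x\in\Xcal$, they satisfy
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\|u\|_\Hcal\le2M\kappa/\sqrt\mu$, \ $\EE\|u\|_\Hcal^2\le M^2\kappa J$, \ and $\EE\ip uh_\Hcal^2\le M^2\kappa\|h\|_\Hcal^2$;
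\item $\|v\|_2\le2M\kappa$, \ $\EE\|v\|_2^2\le M^2\kappa\tau$, \ and $\EE\ip vf_2^2\le M^2\kappa\min\{\mu,\kappa\}\|f\|_2^2$;
\item $|v(x)|\le2M\kappa(1+\sqrt{\kappa/\mu})$ \ and $\EE\,v(x)^2\le M^2\kappa^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\eta=\eta_{ij}$ has mean zero and is bounded by $2M\kappa$ at every point. The almost sure bounds follow because $\Pi$ is an orthogonal projection in $L_2$ and $\|\Pi f\|_\Hcal^2\le\|f\|_2^2/\mu$.

Each second moment in the statement has the form $\EE\|T\eta\|^2$ for a linear map $T$. Bounding a variance by a second moment gives
\[
\EE\|T\eta\|^2\le g_i^2\,\EE_\omega\big[\phi_\omega(x_i)^2\|T\phi_\omega\|^2\big]\le M^2\kappa\,\EE_\omega\|T\phi_\omega\|^2 .
\]
On $L_2$ we have $\EE_\omega[\phi_\omega\otimes\phi_\omega]=K$. The operator $(I-\Pi)K(I-\Pi)$ has trace $\tau$ and norm $\lambda_{J+1}\le\min\{\mu,\kappa\}$, which gives (ii). The variables $z_n=\ip{\phi_\omega}{\psi_n}_2/\sqrt{\lambda_n}$ are orthonormal in $L_2(\PP(\omega))$, and $\Pi\phi_\omega=\sum_{n\le J}z_n\sqrt{\lambda_n}\psi_n$. This gives (i). Finally, $\EE_\omega[z_n\phi_\omega(x)]=\sqrt{\lambda_n}\psi_n(x)$ for every $x$. So $(\Pi\phi_\omega)(x)$ is the orthogonal projection of the random variable $\phi_\omega(x)$ on the span of the $z_n$. The remainder has second moment at most $k(x,x)\le\kappa$, which gives (iii).
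\end{proof}

We decompose $f_t=h_t+e_t$, where
\[
h_{t+1}=-\sum_{i\le t}a_t^i(\xi_i+u_i)\in\Hcal,\qquad e_{t+1}=-\frac1b\sum_{i\le t}\sum_{j\le b}a_t^iv_{ij}.
\]
With $w_t=h_t-f_*$,
\begin{equation}\label{eq:decomp}
|f_{t+1}(x)-f_*(x)|^2\le2\,e_{t+1}(x)^2+2\kappa\|w_{t+1}\|_\Hcal^2 .
\end{equation}

\subsection{Error outside the RKHS}

Let $\chi(s)=\min\{Ls^2/4,\,2Ms\}$, read as $2Ms$ if $L=\infty$, and put $\chi_t=\chi(\|e_t\|_2)$. Let $\epsilon_\mu=0$ if $\mu\le\nu/L$, and $\epsilon_\mu=4M^2\mu/\nu$ otherwise. Using the first term of the minimum in the first case, and the arithmetic--geometric mean inequality in the second, we get
\begin{equation}\label{eq:chi}
\chi(s)\le\frac{\nu s^2}{4\mu}+\epsilon_\mu .
\end{equation}

\begin{lemma}\label{lem:outside}
Let $t\ge t_0$, $m=bt$ and $x\in\Xcal$.
\begin{enumerate}[label=(\roman*)]
\item We have $\EE\,e_{t+1}(x)=0$, \ $\EE\,e_{t+1}(x)^2\le\theta^2M^2\kappa^2/m$, \ and $\EE\chi_{t+1}\le\theta M^2\kappa\tau/(2\mu m)+\epsilon_\mu$.
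\item For every $\ell\ge1$, each of the following holds with probability at least $1-2e^{-\ell}$:
\begin{align}
e_{t+1}(x)^2&\le C\theta^2M^2\kappa^2\Big(\frac\ell m+\Big(1+\frac\kappa\mu\Big)\frac{\ell^2}{m^2}\Big),\label{eq:ex}\\
\|e_{t+1}\|_2^2&\le\frac{C\theta M^2\kappa(\tau+\min\{\mu,\kappa\}\ell)}{\nu m}+\frac{C\theta^2M^2\kappa^2\ell^2}{m^2},\label{eq:e2}\\
\chi_{t+1}&\le\epsilon_\mu+C\theta M^2\kappa\,\frac{N(\mu)+\ell}{m}.\label{eq:chitail}
\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
The function $e_{t+1}$ is a weighted sum of the martingale differences $v_{ij}$. By Lemma~\ref{lem:coef}, the weights are at most $\theta/m$ in absolute value, and their squares sum to at most $\min\{\theta^2,2\theta/\nu\}/m$. Lemma~\ref{lem:split} gives the first two claims of (i), and also $\EE\|e_{t+1}\|_2^2\le2\theta M^2\kappa\tau/(\nu m)$. The third claim then follows from \eqref{eq:chi}.

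Inequalities \eqref{eq:ex} and \eqref{eq:e2} follow from Lemma~\ref{lem:conc} in Appendix~\ref{app:tech}, with the bounds in parts (iii) and (ii) of Lemma~\ref{lem:split}. Write the right side of \eqref{eq:e2} as $s_1^2+s_2^2$. On that event,
\[
\chi_{t+1}\le\chi(2s_1)+\chi(2s_2)\le\nu s_1^2/\mu+\epsilon_\mu+4Ms_2,
\]
which gives \eqref{eq:chitail}.
\end{proof}

\subsection{Error inside the RKHS}

The next lemma treats a subgradient taken at a shifted point as an inexact subgradient, in the spirit of~\cite{DGN14}.

\begin{lemma}\label{lem:mono}
For every $t$, $\ip{w_t}{\bar\xi_t+\nu f_*}_\Hcal\ge-\chi_t$.
\end{lemma}
\begin{proof}
Hold $f_t$ fixed and let $\Delta(x)=\EE[l'(f_t(x),y)-g_*(x,y)\mid x]$. This is the difference of subgradients of the convex function $\bar l_x$ at $f_t(x)$ and at $f_*(x)$. Hence $|\Delta|\le2M$ and $\Delta\cdot(f_t-f_*)\ge\Delta^2/L$, where $1/\infty=0$. By \eqref{eq:opt} and the reproducing property,
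\[
\ip{w_t}{\bar\xi_t+\nu f_*}_\Hcal=\ip{\Delta}{f_t-f_*-e_t}_2\ge\|\Delta\|_2^2/L-\|\Delta\|_2\|e_t\|_2\ge-\chi_t.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:inside}
Let $t\ge t_0$ and $m=bt$.
\begin{enumerate}[label=(\roman*)]
\item We have $\EE\|w_{t+1}\|_\Hcal^2\le\theta^2M^2\kappa\,(4/t+N(\mu)/m)+\theta\epsilon_\mu$.
\item For $1\le\ell\le t$, with probability at least $1-6e^{-\ell}$,
\[
\|w_{t+1}\|_\Hcal^2\le C\theta^2M^2\kappa\Big(\frac\ell t+\frac{N(\mu)}m+\frac{\kappa\ell^2}{\mu m^2}\Big)+2\theta\epsilon_\mu .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
All norms in this proof are those of $\Hcal$. Let $W_i=iw_{i+1}$ and $W_i'=W_i+\theta u_i$. By Lemma~\ref{lem:coef}, $W'_{t_0}=-\theta\xi_{t_0}-t_0f_*$, so $\|W'_{t_0}\|^2\le4\theta^2M^2\kappa$. For $i>t_0$, the recursion $h_{i+1}=(1-\gamma_i\nu)h_i-\gamma_i(\xi_i+u_i)$ gives
\[
W_i'=c_iW_{i-1}-\theta(\xi_i+\nu f_*),\qquad c_i=\frac{i-q}{i-1}\in[0,1].
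\]
Thus $W_i'$ is determined before the features of step $i$ are drawn. Expanding the square, and using Lemma~\ref{lem:mono} and $\|\xi_i+\nu f_*\|\le2M\sqrt\kappa$, we obtain
\begin{equation}\label{eq:rec}
\|W_i'\|^2\le\|W_{i-1}\|^2-2\theta\ip{c_iW_{i-1}}{\xi_i-\bar\xi_i}+2\theta(i-1)\chi_i+4\theta^2M^2\kappa .
\end{equation}

\emph{Proof of (i).} The inner product in \eqref{eq:rec} has mean zero. By Lemma~\ref{lem:split}, $\EE\|W_i\|^2\le\EE\|W_i'\|^2+\theta^2M^2\kappa J/b$. Summing over $i$ and applying Lemma~\ref{lem:outside}(i),
\[
\EE\|W_t\|^2\le t\theta^2M^2\kappa\Big(4+\frac Jb\Big)+2\theta\sum_{i=t_0}^{t-1}i\,\EE\chi_{i+1}
\le t\theta^2M^2\kappa\Big(4+\frac{J+\tau/\mu}b\Big)+\theta\epsilon_\mu t^2 .
\]
Dividing by $t^2$ gives the claim.

\emph{Proof of (ii).} Since \eqref{eq:chitail} holds for every $\ell\ge1$, we can write
\[
i\chi_{i+1}\le i\epsilon_\mu+C\theta M^2\kappa\,(N(\mu)+X_i)/b,
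\]
where $X_i\ge0$ and $\Pr(X_i>s)\le e^{1-s}$ for all $s\ge0$. Then $\EE e^{X_i/2}\le1+e\le4$. By Jensen's inequality the same bound holds for the average of the $X_i$, so that average exceeds $2\ell$ with probability at most $4e^{-\ell}$. Outside this event,
\[
4t\theta^2M^2\kappa+2\theta\sum_{i=t_0}^{t-1}i\chi_{i+1}\le Z:=Ct\theta^2M^2\kappa\Big(1+\frac{N(\mu)+\ell}b\Big)+\theta\epsilon_\mu t^2 .
\]
We apply Lemma~\ref{lem:conc} to the squared norm of a vector that moves in three kinds of steps.
\begin{itemize}[noitemsep]
\item From $0$ to $W'_{t_0}$. Here $d=0$ and $z=4\theta^2M^2\kappa$.
\item From $W_i'$ to $W_i$, in $b$ steps. Here $d=-\theta u_{ij}/b$, $Y$ is the current vector, and $z=0$.
\item From $W_{i-1}$ to $W_i'$. Here $d=-\theta(\xi_i-\bar\xi_i)$, $Y=c_iW_{i-1}$, and $z$ is the sum of the last two terms of \eqref{eq:rec}.
\end{itemize}
By Lemma~\ref{lem:split}(i) we may take
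\[
U=t\theta^2M^2\kappa(1+J/b),\qquad V=2t\theta^2M^2\kappa,\qquad B^2=4\theta^2M^2\kappa\max\{1,\kappa/(\mu b^2)\}.
\]
So $\|W_t\|^2\le2Z+4U+16V\ell+6B^2\ell^2$ with probability at least $1-6e^{-\ell}$. Divide by $t^2$ and use $\ell\le t\le m$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:exp} and~\ref{thm:prob}}

Take $\mu=\mu_m$. By \eqref{eq:mu} and $1/\nu\le\theta$,
\begin{equation}\label{eq:choice}
N(\mu)=D_m,\qquad \epsilon_\mu\le4\theta M^2\kappa D_m/m .
\end{equation}
Lemma~\ref{lem:inside}(i) gives $\EE\|w_{t+1}\|_\Hcal^2\le\theta^2M^2\kappa(4/t+5D_m/m)$. By \eqref{eq:decomp} and Lemma~\ref{lem:outside}(i), the error at $x$ is at most $\theta^2M^2\kappa^2(2/m+8/t+10D_m/m)$. This proves Theorem~\ref{thm:exp}.

For Theorem~\ref{thm:prob}, put $\ell=\ln(8/\delta)$. If $\ell>t$, the claim holds because $|f_{t+1}|$ and $|f_*|$ are at most $\theta M\kappa$ everywhere. Otherwise take $\mu=\max\{\mu_m,\kappa\ell/m\}$. Then
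\[
N(\mu)\le D_m,\qquad \epsilon_\mu\le4\theta M^2\kappa\,\frac{D_m+\ell}m,\qquad \frac{\kappa\ell^2}{\mu m^2}\le\frac\ell m .
\]
Insert Lemma~\ref{lem:inside}(ii) and \eqref{eq:ex} into \eqref{eq:decomp}. The failure probability is at most $8e^{-\ell}=\delta$. For the $L_2$ norm, integrate \eqref{eq:decomp} over $x$ and use \eqref{eq:e2} with $\tau\le\kappa$. \qed

\section{Generalization Bound}\label{app:risk}

The first part of Theorem~\ref{thm:risk} follows from Theorem~\ref{thm:prob}, since $\Rt(f)-\Rt(f_*)\le M\|f-f_*\|_2$.

For the second part we use suffix averaging~\cite{RSS12}. Take $\mu=\mu_m$ with $m=bt$, and put $\varepsilon=1/t+D_m/m$ and $A_i=\EE\|w_i\|_\Hcal^2$. For every $i>t$, Lemmas~\ref{lem:outside}(i) and~\ref{lem:inside}(i), together with \eqref{eq:choice}, give
\[
A_i\le5\theta^2M^2\kappa\varepsilon,\qquad \EE\chi_i\le5\theta M^2\kappa\varepsilon .
\]
Let $\bar g_*(x)=\EE[g_*(x,y)\mid x]$, and let $\Delta$ be as in Lemma~\ref{lem:mono} at step $i$. Then $\bar g_*+\Delta$ is a subgradient of $\bar l_x$ at $f_i(x)$. Convexity and Assumption B give, for almost every $x$,
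\[
(\bar g_*+\Delta)(f_i-f_*)\ge\bar l_x(f_i)-\bar l_x(f_*)+\Delta^2/(2L).
\]
Since $w_i=f_i-f_*-e_i$ and $\|\Delta\|_2^2/(2L)-\|\Delta\|_2\|e_i\|_2\ge-2\chi_i$, it follows that
\[
\ip{w_i}{\bar\xi_i}_\Hcal\ge\Rt(f_i)-\Rt(f_*)-\ip{\bar g_*}{e_i}_2-2\chi_i .
\]
The term $\ip{\bar g_*}{e_i}_2$ has mean zero. Also $2\ip{w_i}{h_i}_\Hcal\ge\|w_i\|_\Hcal^2-\|f_*\|_\Hcal^2$. Therefore $G_i=\xi_i+u_i+\nu h_i$ satisfies
\[
\EE\ip{w_i}{G_i}_\Hcal\ge\EE\Rt(f_i)-R(f_*)+\frac\nu2A_i-2\EE\chi_i .
\]
On the other hand, $w_{i+1}=w_i-\gamma_iG_i$ and $G_i=(\xi_i+\nu f_*+u_i)+\nu w_i$, so
\[
\EE\ip{w_i}{G_i}_\Hcal=\frac{A_i-A_{i+1}}{2\gamma_i}+\frac{\gamma_i}2\EE\|G_i\|_\Hcal^2
\le\frac{i(A_i-A_{i+1})}{2\theta}+\gamma_iM^2\kappa\Big(4+\frac Jb\Big)+\gamma_i\nu^2A_i .
\]
As $\gamma_i\nu\le1/2$ and $J\le D_m$, the last two displays give
\[
\EE\Rt(f_i)-R(f_*)\le\frac{i(A_i-A_{i+1})}{2\theta}+14\,\theta M^2\kappa\varepsilon .
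\]
Finally, $\sum_{i=t+1}^{2t}i(A_i-A_{i+1})\le tA_{t+1}+\sum_{i=t+1}^{2t}A_i\le10t\theta^2M^2\kappa\varepsilon$. Averaging over $i$ and using the convexity of $\Rt$ completes the proof. \qed

\section{Lower Bounds}\label{app:lower}

The auxiliary notation of Appendices~\ref{app:upper} and~\ref{app:risk} is not used here. We write $u_+=\max\{u,0\}$ and $u_-=\max\{-u,0\}$. The constant $c_0$ is that of Lemma~\ref{lem:anti}.

\subsection{A family of hard problems}\label{app:family}

For Theorems~\ref{thm:tight} and~\ref{thm:minimax} we may assume $M=\kappa=\nu=1$. Indeed, take a normalized problem with smoothness constant $\kappa L/\nu$, and put $S=M\kappa/\nu$. Replace the features by $\sqrt\kappa\phi_\omega$ and the loss by $MS\,l(u/S,y)$. The new problem has constants $M,\kappa,\nu,L$. Its eigenvalues are multiplied by $\kappa$, its minimizer and iterates are multiplied by $S$, and $D_m$ is unchanged.

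\medskip\noindent{\bf Features.} Let $\omega=(r,s,z_1,z_2,\dots)$, where $r$ and $s$ are independent uniform signs. Given $(r,s)$, the $z_i$ are independent signs with
\begin{equation}\label{eq:z}
\EE[z_i\mid r,s]=\delta_ir+\vartheta_is,\qquad |\delta_i|+|\vartheta_i|\le1 .
\end{equation}
On $\Xcal=\{a,o,1,2,\dots\}$, set $\phi_\omega(a)=s$, $\phi_\omega(o)=r$ and $\phi_\omega(i)=\rho z_i$, where $0<\rho\le1$. Then $k(a,a)=k(o,o)=1$, $k(a,o)=0$, and for $i\ne j$,
\[
k(a,i)=\rho\vartheta_i,\qquad k(o,i)=\rho\delta_i,\qquad k(i,i)=\rho^2,\qquad k(i,j)=\rho^2(\delta_i\delta_j+\vartheta_i\vartheta_j).
\]

\noindent{\bf Data and loss.} The points $a$, $o$ and $i$ have probabilities $1/2$, $1/4$ and $p_i$, where $\sum_ip_i=1/4$. Their labels are $2+1/L$, $-2$ and $0$, respectively. The loss is
\[
l(u,y)=\int_0^{(y-u)_+}\min\{1,Lv\}\,dv,
\]
which is $(y-u)_+$ when $L=\infty$. It satisfies A and B, and $-l'\in[0,1]$. The minimizer, and the iterates with $\theta=1$, are bounded by $1$. For these functions, $-l'$ is always $1$ at $a$ and $0$ at $o$.

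\medskip\noindent{\bf Spectrum.} The kernel is the sum of a positive semidefinite kernel of rank at most two and a diagonal kernel on $\{1,2,\dots\}$ with entries in $[0,\rho^2]$. By Weyl's inequality, the problem belongs to $\Pcal(\bar\lambda)$ whenever $p_i\rho^2\le\bar\lambda_i$ for all $i$.

\subsection{Proof of Theorem~\ref{thm:tight}}

Let $D=\bar D_m$, and let $\mu$ be the corresponding scale in \eqref{eq:mu}, so that $L\mu\ge1$ and $\mu\ge D/m$. Choose
\[
\rho^2=\mu D=\sum_i\min\{\bar\lambda_i,\mu\}\le1,\qquad
p_i=\frac{\min\{\bar\lambda_i,\mu\}}{4\rho^2}\le\frac1{4D},\qquad
\delta_i=\min\{1,D^{-1/2}\},\qquad\vartheta_i=0 .
\]
This problem is in $\Pcal(\bar\lambda)$. By \eqref{eq:opt} its minimizer is $f_*=k_a/2$, which vanishes at $o$ and at every $i$. Put $\alpha_n=-g_n\in[0,1]$. Since $\gamma_n=1/n$,
\[
F_n:=nf_{n+1}=\sum_{n'\le n}\frac{\alpha_{n'}}b\sum_{j\le b}\phi_{\omega_{n'j}}(x_{n'})\,\phi_{\omega_{n'j}} .
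\]

\emph{The term $1/t$.} The process $F_n(a)-n/2$ is a martingale. Its increment equals $1/2$ whenever $x_n=a$, which has probability $1/2$. So $\EE|f_{t+1}(a)-f_*(a)|^2\ge1/(8t)$. This proves the theorem if $D<1$, and we now assume $D\ge1$.

\emph{The term $D/m$.} Define
\[
B_n(i)=\sum_{n'\le n}\alpha_{n'}\mathbf 1\{x_{n'}=i\},\qquad \beta_i=\EE B_t(i)/t,\qquad\beta=\sum_i\beta_i .
\]
Then $\EE f_{t+1}(o)=\rho\beta/\sqrt D$, so we need a lower bound on $\beta$. Write $F_n(i)=H_n(i)+E_n(i)$, where $H_n(i)=\sum_jB_n(j)k(j,i)$. The process $H_n(i)$ is nonnegative and non-decreasing in $n$, and
\[
\EE H_t(i)\le t\rho^2(\beta_i+\beta/D).
\]
The remainder $E_n(i)$ is a sum of $nb$ martingale differences bounded by $2\rho/b$. The steps with $x_{n'}=a$ alone contribute variance $n\rho^2/(2b)$. Put $\sigma=c_0\rho\sqrt{t/b}$. Lemma~\ref{lem:anti} gives $\Pr(E_n(i)\le-2\sigma)\ge2c_0$ for $t/2\le n\le t-1$. There are at least $t/3$ such integers $n$.

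Let $\varepsilon=D/(\rho\sqrt m)=\sqrt{D/(\mu m)}\le1$ and $c_1=c_0^2/3$. For each $i$ there are two cases.
\begin{itemize}
\item If $\EE H_t(i)>c_0\sigma$, then $\beta_i+\beta/D\ge c_0^2/(\rho\sqrt m)\ge c_1\varepsilon/D$.
\item Otherwise $\Pr(H_n(i)>\sigma)\le c_0$ by Markov's inequality. So for each $n$ in the range above, $f_{n+1}(i)\le-\sigma/t=-c_0\rho/\sqrt m$ with probability at least $c_0$. Step $n+1$ draws $i$ with probability $p_i$, independently of the past. As $L\rho/\sqrt m=L\mu\varepsilon\ge\varepsilon$,
\[
\beta_i\ge\frac{c_0p_i}3\min\{1,c_0L\rho/\sqrt m\}\ge c_1p_i\varepsilon .
\]
\end{itemize}
Suppose that $\beta\le c_1\varepsilon/2$. Then the first case gives $\beta_i\ge c_1\varepsilon/(2D)\ge c_1p_i\varepsilon$ as well, and summing over $i$ gives $\beta\ge c_1\varepsilon/4$. So $\beta\ge c_1\varepsilon/4$ in any event, and
\[
\EE f_{t+1}(o)-f_*(o)\ge\frac{c_1}4\sqrt{D/m}.
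\]
The points $a$ and $o$ have probabilities $1/2$ and $1/4$, so the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:hinge}}

Take $\omega$ as in \eqref{eq:z}, with $\delta_i=i^{-1/2}$ and $\vartheta_i=0$. On $\Xcal=\{a,1,2,\dots\}$ use the features
\[
\phi_\omega(a)=s,\qquad\phi_\omega(i)=s+z_i .
\]
The point $a$ has probability $3/4$. The point $i$ has probability $p_i$ proportional to $1/(i\ln^2(i+1))$, with $\sum_ip_i=1/4$. All labels are $+1$. (Any other labeling gives an equivalent problem if $\phi_\omega(x)$ is multiplied by the label of $x$.) The function $k_a$ is identically $1$. It satisfies \eqref{eq:opt} with $g_*=-2/3$ at $a$ and $g_*=0$ elsewhere. Thus $f_*\equiv1$.

Put $\alpha_n=\mathbf 1\{f_n(x_n)<1\}$ and $F_n=nf_{n+1}=2\sum_{n'\le n}\alpha_{n'}\phi_{\omega_{n'}}(x_{n'})\phi_{\omega_{n'}}$. Define $B_n(i)$ and $\beta_i$ as in the previous proof, and let $\Gamma=\sum_j\delta_j\beta_j$.

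\emph{The value at $a$ stays near $1$.} Let $Z_n=F_n(a)-n$. Its increments lie in $[-1,3]$ and have conditional mean $2\Pr(\alpha_n=1\mid\text{past})-1$. This mean is at most $-1/2$ when $Z_{n-1}>0$, and at least $1/2$ when $Z_{n-1}<0$. Hence $\EE Z_n^2\le\EE Z_{n-1}^2-\EE|Z_{n-1}|+9$, and for every $t$,
\begin{equation}\label{eq:Z}
\EE Z_t^2+\sum_{n<t}\EE|Z_n|\le9t .
\end{equation}
In particular, $\sum_{n'\le n}\EE\alpha_{n'}=(n+\EE Z_n)/2\ge n/4$ for $n\ge36$.

\emph{The other points often violate the margin.} Write
\[
F_n(i)-n=Z_n+2H_n(i)+2E_n(i),\qquad H_n(i)=\sum_jB_n(j)\,\EE[z_iz_j].
\]
The process $H_n(i)$ is nonnegative and non-decreasing, and $\EE H_t(i)\le t(\beta_i+\delta_i\Gamma)$. The remainder $E_n(i)$ is a sum of $n$ martingale differences bounded by $3$. For every $x$, the variance of $\phi_\omega(x)z_i$ is at least $1$. So $\EE E_n(i)^2\ge n/4$ for $n\ge36$. With $\sigma=c_0\sqrt t$ and $t\ge72$, Lemma~\ref{lem:anti} gives $\Pr(E_n(i)\le-2\sigma)\ge2c_0$ for $t/2\le n\le t-1$.

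If $\EE H_t(i)\le c_0\sigma$, then Markov's inequality gives $\Pr(f_{n+1}(i)<1)\ge c_0-\EE|Z_n|/\sigma$ for these $n$. By \eqref{eq:Z},
\[
\beta_i\ge p_i(c_0/3-9/\sigma)\ge c_0p_i/6
\]
once $t$ exceeds a universal constant. Otherwise $\beta_i+\delta_i\Gamma\ge c_0^2/\sqrt t$. In both cases,
\begin{equation}\label{eq:each}
\beta_i+\delta_i\Gamma\ge c\min\{p_i,t^{-1/2}\}.
\end{equation}

\emph{The corrections add up.} Let $J=\lceil\sqrt t/\ln^2t\rceil$. For large $t$ and $J<i\le2J$, we have $p_i\ge ct^{-1/2}$. Over this range $\sum\delta_i^2\le1$ and $\sum\delta_i\ge\sqrt{J/2}$. Multiplying \eqref{eq:each} by $\delta_i$ and summing over the range gives
\[
2\Gamma\ge c\sqrt{J/t}\ge c\,t^{-1/4}/\ln t .
\]
Since $\delta_1=1$, we have $\EE[z_1z_j]=\delta_j$ for every $j$, and so $\EE H_t(1)=t\Gamma$. By \eqref{eq:Z},
\[
\EE f_{t+1}(1)-f_*(1)=2\Gamma+\EE Z_t/t\ge c\,t^{-1/4}/\ln t-3t^{-1/2}.
\]
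For large $t$, squaring proves the theorem at the point $x=1$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

Use the family of Appendix~\ref{app:family} with the points $a,o,1,\dots,J$ and
\[
\rho^2=J\bar\lambda_J\le1,\qquad p_i=\frac1{4J},\qquad\delta_i=\delta:=\frac1{4\sqrt J}.
\]
These problems are in $\Pcal(\bar\lambda)$. The hypothesis on $J$ gives $L\rho^2p_i\ge1/4$ and $J^2\le m\rho^2\le m$.

\emph{The term $1/t$.} Let $\vartheta=0$, and let the label of $a$ be $2+1/L$ with probability $\pi$ and $-2$ otherwise. Then $f_*=\pi k_a/2$, and the features do not depend on $\pi$. For $\pi=\frac12\pm\frac1{8\sqrt t}$, the two laws of the sample have Kullback--Leibler divergence at most $1/2$, and hence total variation distance at most $1/2$. Le Cam's two-point argument gives an error of at least $c/t$ at $a$. Since $m\ge t$, this proves the theorem when $J$ is below any fixed constant. It remains to prove the bound $cJ/(m\ln^2J)$ for large $J$.

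\emph{Two priors.} We use Lemma~1 of Cai and Low~\cite{CL11}, together with Bernstein's estimate quoted there. For every even $Q\ge2$ there are symmetric probability measures $\pi_0,\pi_1$ on $[-1,1]$ whose moments agree up to order $Q$ and for which $\int|u|\,d\pi_1-\int|u|\,d\pi_0\ge c/Q$. Take $Q$ to be the smallest even integer that is at least $\ln J$. By symmetry, the means of $u_-$ under $\pi_1$ and $\pi_0$ can be written as $u_0+g/2$ and $u_0-g/2$, with $u_0\in[0,1]$ and $g\ge c/\ln J$.

Let $U_1,\dots,U_J$ be independent, all with law $\pi_0$ or all with law $\pi_1$. Set
\[
\sigma=\frac1{16\sqrt m},\qquad A=\frac{L\rho^2p_i}{1+L\rho^2p_i}\in\Big[\frac15,1\Big],\qquad
\zeta=\frac{A\sigma u_0}{16},\qquad\vartheta_i=2(\sigma U_i-\zeta),
\]
with $A=1$ if $L=\infty$. Then $|\vartheta_i|\le4\sigma\le\delta\le1/4$.

\emph{The priors separate $f_*(o)$.} By \eqref{eq:opt}, $f_*=k_a/2+\sum_ip_i\alpha_ik_i$, where $-\alpha_i\in\partial l(f_*(i),0)$. With $v_i=\rho p_i\alpha_i\ge0$, we get
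\[
f_*(o)=\delta\sum_jv_j,\qquad f_*(i)=\rho(v_i+w_i),\qquad
w_i:=\frac{\vartheta_i}2+\sum_{j\ne i}(\delta^2+\vartheta_i\vartheta_j)v_j .
\]
Solving the subgradient condition for $v_i$ gives $v_i=\min\{A(w_i)_-,\,\rho p_i\}$. Since $\delta^2+\vartheta_i\vartheta_j\ge0$, we have $w_i\ge-2\sigma$. Also $2\sigma\le\rho p_i$, because $J\le\rho\sqrt m$. Thus $v_i=A(w_i)_-\le2\sigma$.

Put $X=\delta f_*(o)-\zeta$. Then
\[
|w_i-\sigma U_i-X|\le\delta^2v_i+|\vartheta_i|\sum_j|\vartheta_j|v_j\le2\sigma\Big(\frac1{16J}+\frac J{16m}\Big)\le\frac\sigma{4J}.
\]
Let $\bar U=\frac1J\sum_i(U_i)_-$. Since $X+\zeta=\frac A{16J}\sum_i(w_i)_-$ and $u\mapsto u_-$ is $1$-Lipschitz,
\[
\Big|X-\frac{A\sigma}{16}(\bar U-u_0)\Big|\le\frac{|X|}{16}+\frac{A\sigma}{64J}.
\]
Take $J$ large enough that $g\ge2/J$ and $4/(Jg^2)\le1/8$. By Chebyshev's inequality, $\bar U$ is within $g/4$ of its mean with probability at least $7/8$. On this event, the last display gives $X\ge A\sigma g/136$ under $\pi_1$, and $X\le-A\sigma g/136$ under $\pi_0$. So $f_*(o)$ lies above $\zeta/\delta$ under $\pi_1$ and below it under $\pi_0$, in both cases by at least $cg\sqrt{J/m}$.

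\emph{The priors are hard to distinguish.} The laws of the data and of the signs $(r_n,s_n)_{n\le m}$ do not depend on $U$. Condition on them. The vectors $(z_{i,n})_{n\le m}$ are then independent over $i$, under either prior. Fix $i$, and take the law of this vector for $U_i=0$ as the reference measure. Under it, $z_{i,n}$ has mean $\bar z_n=\delta r_n-2\zeta s_n\in[-\frac12,\frac12]$. The likelihood ratio for a general $U_i$ is
\[
\prod_{n\le m}(1+2\sigma U_iY_n),\qquad Y_n=\frac{s_nz_{i,n}}{1+\bar z_nz_{i,n}} .
\]
Under the reference measure the $Y_n$ are independent and centered, with $\EE Y_n^2=1/(1-\bar z_n^2)\le4/3$. Expand the product and integrate $U_i$ against $\pi_1-\pi_0$. The terms of degree at most $Q$ vanish, and the remaining terms are orthogonal. So the difference of the two mixture densities has second moment at most
\[
4\sum_{j>Q}\binom mj\Big(\frac{16\sigma^2}3\Big)^j\le4\sum_{j>Q}48^{-j}\le48^{-Q}\le J^{-2}.
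\]
The total variation distance is therefore at most $1/(2J)$ for each $i$, and at most $1/2$ for all the observations together.

Consequently, the test that compares $\hat f(o)$ with $\zeta/\delta$ errs with probability at least $1/4$ under one of the priors. Under that prior, $|\hat f(o)-f_*(o)|\ge cg\sqrt{J/m}$ with probability at least $1/8$. Since $o$ has probability $1/4$, some problem in the support of the prior has $\EE\|\hat f-f_*\|_2^2\ge cJ/(m\ln^2J)$. The larger of the two lower bounds is at least half of their sum, which proves the theorem. \qed

\section{Technical Lemmas for Martingales}\label{app:tech}

The first lemma combines Freedman's inequality with truncation and induction, a device that is common in stochastic optimization (see, e.g., \cite{GDG20}). We use Freedman's inequality~\cite{Fre75} in the following form. If a real martingale starts at $0$, has increments bounded by $B$, and has total conditional variance at most $V$, then its maximum exceeds $\sqrt{2V\ell}+2B\ell/3$ with probability at most $e^{-\ell}$.

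\begin{lemma}\label{lem:conc}
Let $d_1,\dots,d_n$ be martingale differences in a Hilbert space, and let $\EE_{i-1}$ denote conditional expectation given the past. Suppose that, for constants $B$, $U$ and $V_i$ with $\sum_iV_i\le V$,
\[
\|d_i\|\le B,\qquad\sum_i\EE_{i-1}\|d_i\|^2\le U,\qquad\EE_{i-1}\ip{d_i}{y}^2\le V_i\|y\|^2\ \text{ for all }y .
\]
Let $S_i\ge0$ be adapted, with $S_0=0$ and
\[
S_i\le S_{i-1}+2\ip{Y_i}{d_i}+\|d_i\|^2+z_i,
\]
where $z_i\ge0$ and $Y_i$ is predictable with $\|Y_i\|^2\le S_{i-1}$. Then for all constants $Z\ge0$ and $\ell\ge1$,
\[
\Pr\Big(S_n>2Z+4U+16V\ell+6B^2\ell^2\ \text{ and }\ \sum_iz_i\le Z\Big)\le2e^{-\ell}.
\]
In particular, this applies to $S_i=\|d_1+\dots+d_i\|^2$ with $z_i=Z=0$.
\end{lemma}
\begin{proof}
Let $T^2=2Z+4U+16V\ell+6B^2\ell^2$ and $s=\sqrt{2V\ell}+2B\ell/3$. By Freedman's inequality, with probability at least $1-e^{-\ell}$, all partial sums of $\ip{Y_i}{d_i}\mathbf 1\{S_{i-1}\le T^2\}$ are at most $Ts$. Since $e^x\le1+2x$ on $[0,1]$, the process $\exp\big(B^{-2}\sum_{j\le i}(\|d_j\|^2-2\EE_{j-1}\|d_j\|^2)\big)$ is a supermartingale. So $\sum_i\|d_i\|^2\le2U+B^2\ell$ with probability at least $1-e^{-\ell}$.

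Suppose that both events hold and that $\sum_iz_i\le Z$. If $S_0,\dots,S_{i-1}\le T^2$, then
\[
S_i\le2Ts+2U+B^2\ell+Z\le T^2/2+2s^2+2U+B^2\ell+Z\le T^2,
\]
because $2s^2\le8V\ell+2B^2\ell^2$. By induction, $S_n\le T^2$.
\end{proof}

\begin{lemma}\label{lem:anti}
There is a universal constant $c_0\in(0,1)$ with the following property. If $X$ is a sum of $n$ real martingale differences bounded by $B$, and $\EE X^2\ge nB^2/36$, then $\Pr(X\le-2c_0B\sqrt n)\ge2c_0$.
\end{lemma}
\begin{proof}
Normalize so that $B\sqrt n=1$. Then $\EE X^2\le1$, and Azuma's inequality gives $\EE X^4\le16$. By H\"older's inequality, $\EE|X|\ge(\EE X^2)^{3/2}(\EE X^4)^{-1/2}\ge1/864$. Since $\EE X=0$, we have $\EE X_-=\EE|X|/2\ge1/1728$. The Paley--Zygmund inequality gives $\Pr(X_-\ge\frac12\EE X_-)\ge\frac14(\EE X_-)^2$, which proves the claim.
\end{proof}

\end{document}
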